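# A Tight Bound for Shared-Bin Generalized Maximum Coverage with Unit or Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Katzir approximated the Generalized Maximum Coverage Problem within $\frac{e}{e-1}+\epsilon$. We show that this ratio is unattainable, unless P = NP, when the bins are paid for from one budget and then shared by many others. Let $\gamma=0.4762\ldots$ be the expected minimum of two independent Poisson variables of mean 1. The shared-bin problem is NP-hard to approximate within any constant below $1/\gamma\simeq 2.0999$, even if the elements have unit weights and each takes at most a fixed fraction $\delta>0$ of a budget. A randomized algorithm attains $1/\gamma+\epsilon$ for unit weights, and $\frac{1}{(1-\delta)\gamma}+\epsilon$ for arbitrary weights of at most a $\delta$ fraction. For unit weights we also determine the exact tradeoff between the profit and the amount spent on bins.

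**Keywords:** maximum coverage, hardness of approximation, bipartite matching

## 1 Introduction

This paper concerns a multi-budget coverage problem, which we call *Shared-Bin Generalized Maximum Coverage* (SGMC).

**Instance:** A set $\mathcal E$ of elements, a set $\mathcal B$ of bins, an overhead budget $L_0\ge0$, and positive budgets $L_1,\ldots,L_k$, where $k$ is part of the input. Opening bin $b$ costs an overhead $W(b)\geq 0$. Placing element $e$ in bin $b$ at the expense of budget $j\ge1$ yields a profit $P_j(b,e)>0$ and has a weight $W_j(b,e)\in[0,\infty]$. The triple $(b,e,j)$ is *allowed* if $W_j(b,e)\le L_j$.

**Objective:** A *selection* consists of a set $\beta$ of open bins and a set of allowed triples that use only open bins. Every element appears in at most one triple, and the triples charged to budget $j$ weigh at most $L_j$ in total. The selection is *$\lambda$-feasible* if $\sum_{b\in\beta}W(b)\le\lambda L_0$, and *feasible* if it is 1-feasible. We seek a feasible selection whose triples have the largest total profit. This profit is denoted by OPT.

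An instance is *unit* if all allowed triples have weight 1 and $L_1,\ldots,L_k$ are integers. It is *$\delta$-small* if every allowed triple satisfies $W_j(b,e)\le\delta L_j$.

The Generalized Maximum Coverage Problem (GMC) of Cohen and Katzir [6] has one budget for both overheads and weights. It is the case $k=1$ of SGMC, once the division of that budget into $L_0$ and $L_1$ is fixed. With $k=1$ and weights in $\{0,\infty\}$, SGMC contains Maximum Coverage (MC) and Budgeted Maximum Coverage (BMC) [10]. With a single free bin it is the generalized assignment problem [14]. Unit instances also include the following graph problem: given an edge-colored bipartite multigraph, choose $L_0$ colors whose edges contain as large a matching as possible. Monnot [11] studied the related problem of minimizing the number of colors in a perfect matching.

The ratio $\frac{e}{e-1}+\epsilon$ of [6] meets Feige's lower bound for MC [8], so the remaining question is how far it extends. Cohen and Katzir close their paper with an extension to several budgets, each of which owns its bins, and obtain the ratio $\frac{2e-1}{e-1}+\epsilon$. SGMC is the complementary case, in which a bin is paid for once and serves all budgets. To our knowledge, the best lower bound previously available for it was the one inherited from MC. Figure 1 lists the new bounds.

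| Problem | Restrictions | Lower bound | Approximation |
|---|---|---|---|
| MC, BMC | none | $\frac e{e-1}$ [8] | $\frac e{e-1}$ [10] |
| GMC | none | $\frac e{e-1}$ [8] | $\frac e{e-1}$ [6] |
| SGMC | unit | $1/\gamma$ (Theorem 1) | $1/\gamma$ (Theorem 2) |
| SGMC | $\delta$-small, $0<\delta<1$ | $1/\gamma$ (Theorem 1) | $\frac1{(1-\delta)\gamma}$ (Theorem 2) |
| SGMC | none | $1/\gamma$ (Theorem 1) | $2/\gamma$ (Theorem 2) |

Figure 1: Bounds up to an additive $\epsilon$, where $\frac e{e-1}\simeq1.582$ and $1/\gamma\simeq2.0999$. The SGMC algorithms are randomized.

Sharing is natural in the OFDMA application of [6], where the elements are packets and the bins are Phy-profiles. Suppose that a base station announces its profiles once, on a control channel of size $L_0$, and then uses them for $k$ frames of sizes $L_1,\ldots,L_k$. Channel conditions vary, so the profit and weight of a packet depend on the frame as well as on the profile. The instance is $\delta$-small when packets are short compared with a frame.

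Choosing a small ground set for use in many later problems is also the subject of two-stage submodular maximization [2, 15]. There, the second stage picks whole members of the chosen set. In SGMC it picks triples inside the open bins, and these compete both for elements and for budgets.

The constant $\gamma$ comes from Bruggmann and Zenklusen [4]. They proved that it is the optimal guarantee of a *monotone* contention resolution scheme for bipartite matchings, where edges are sampled independently. In that setting $\gamma$ is only a limit of monotone schemes, since unrestricted schemes attain 0.509 [12]. Our main contribution is a colored graph, built from hypercubes, in which even a maximum matching does no better than $\gamma$ when edges arrive in color classes. Substituting this graph for the partition systems of Feige [8] gives a lower bound against all polynomial-time algorithms. The outline of that reduction, including its use of concavity, follows [8, 7, 3]. Our algorithm adapts the scheme of [4] to bins and weights.

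Section 2 constructs the graph and proves the lower bound. Section 3 gives the algorithm. Section 4 draws the consequences for larger overhead budgets and lists what remains open.

## 2 A Lower Bound for SGMC

We prove the bound for algorithms that may return a $\lambda$-feasible selection, for any fixed rational $\lambda\ge1$, while OPT still refers to feasible selections.

**Definition 1 (the threshold)** *Let $X$ and $Y$ be independent Poisson variables of mean $\lambda$. Set $\gamma(\lambda)=\mathrm E[\min(X,Y)]/\lambda$ and $\gamma=\gamma(1)$.*

Lemma 1 gives two other forms of this quantity. The first arises in the lower bound and the second in the algorithm. We use the standard identity
$$\mathrm E[N\cdot F(N)]=\nu\cdot\mathrm E[F(N+1)],\tag{1}$$
valid for a Poisson variable $N$ of mean $\nu$ and any non-negative function $F$.

**Lemma 1** $\displaystyle\gamma(\lambda)=1-\Pr[X-Y\in\{0,1\}]=\lambda\cdot\mathrm E\left[\frac1{1+\max(X,Y)}\right].$

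**Proof:** Write $\min(X,Y)=X\cdot\mathbf 1[X\le Y]+Y\cdot\mathbf 1[Y<X]$. By (1), its expectation is
$$\lambda\Pr[X-Y\le-1]+\lambda\Pr[X-Y\ge2].$$
This proves the first equality. For the second, write $\min(X,Y)=XY/\max(X,Y,1)$ and apply (1) to both $X$ and $Y$. ■

We need a graph with many perfect matchings, each divided into $q$ colors, such that colors taken from different matchings combine badly.

**Definition 2 (the reversal graph)** *Let $q\ge5$ be an integer and $\Sigma$ a finite set. Let $\Omega$ consist of all vectors $\omega=(\omega_s)_{s\in\Sigma}$ in which each $\omega_s$ is an ordered pair of distinct members of $\{1,\ldots,q\}$. Let $\omega^s$ be obtained from $\omega$ by reversing the pair $\omega_s$.*

*The bipartite graph $H$ has a left copy and a right copy of $\Omega$. For every $\omega$ and $s$, it has an edge from the left vertex $\omega$ to the right vertex $\omega^s$. The color of this edge is $(s,i)$, where $i$ is the first entry of $\omega_s$. A set of colors is* scattered *if it contains at most one color $(s,i)$ for each $s$.*

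For real $t\ge0$, define
$$\varphi_q(t)=1-\frac1\pi\int_0^\pi\left(1-\frac{2(1-\cos\theta)}q\right)^{t}(1+\cos\theta)\,d\theta .$$
Lemma 2 is the core of the lower bound. It contrasts colors that share a coordinate with scattered colors.

**Lemma 2** *(a) For every $s$, the edges of colors $(s,1),\ldots,(s,q)$ form a perfect matching of $H$.*

*(b) If $T$ is scattered, then the edges with colors in $T$ have a vertex cover of size $\varphi_q(|T|)\cdot|\Omega|$.*

**Proof:** Part (a) holds because $\omega\mapsto\omega^s$ is a bijection.

For (b), give each vector $\omega$ a height $d(\omega)$, defined as a sum with one term for each $(s,i)\in T$. The term is $+1$ if $i$ is the first entry of $\omega_s$, is $-1$ if $i$ is the second entry, and is 0 otherwise.

Consider an edge from $\omega$ to $\omega^s$ whose color $(s,i)$ is in $T$. The reversal changes the term of $(s,i)$ from $+1$ to $-1$. Since $T$ is scattered, the other terms depend on other coordinates and do not change. Thus
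$$d(\omega^s)=d(\omega)-2 .$$
It follows that the left vertices of height at least 2, together with the right vertices of height at most $-1$, form a vertex cover. Its size is $|\Omega|\cdot(1-\Pr[d(\omega)\in\{0,1\}])$, where $\omega$ is uniform in $\Omega$.

The terms of $d(\omega)$ are independent, and each takes each of the values $+1$ and $-1$ with probability $1/q$. The characteristic function of a term is therefore $1-2(1-\cos\theta)/q$. Fourier inversion gives
$$\Pr[d(\omega)=r]=\frac1\pi\int_0^\pi\left(1-\frac{2(1-\cos\theta)}q\right)^{|T|}\cos(r\theta)\,d\theta .$$
Adding the cases $r=0$ and $r=1$ completes the proof. ■

The reduction uses many copies of $H$. Lemma 3 ensures that distributing the colors unevenly among them does not raise the average bound.

**Lemma 3** *The function $\varphi_q$ is non-negative, non-decreasing and concave, and $\lim_{q\to\infty}\varphi_q(\lambda q)=\gamma(\lambda)$.*

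**Proof:** Since $q\ge5$, the base of the power in the integral lies in $(0,1]$. The power is thus non-increasing and convex in $t$. As $1+\cos\theta\ge0$ and $\varphi_q(0)=0$, the first three properties follow.

By dominated convergence, $1-\varphi_q(\lambda q)$ tends to
$$\frac1\pi\int_0^\pi\exp\bigl(-2\lambda(1-\cos\theta)\bigr)(1+\cos\theta)\,d\theta.\tag{2}$$
The exponential is the characteristic function of $X-Y$. Hence (2) equals $\Pr[X-Y\in\{0,1\}]$, which is $1-\gamma(\lambda)$ by Lemma 1. ■

We reduce from the Label Cover problem.

**Instance:** A bipartite graph with sides $V$ and $U$, finite alphabets $\Gamma$ and $\Sigma$, and a map $\pi_{vu}:\Gamma\to\Sigma$ for every edge $(v,u)$. All vertices of $U$ have degree $D$, and all vertices of $V$ have a common degree.

**Objective:** Label $V$ from $\Gamma$ and $U$ from $\Sigma$ so as to satisfy as many edges as possible. An edge $(v,u)$ is satisfied if $\pi_{vu}$ maps the label of $v$ to the label of $u$.

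The PCP theorem [1] and parallel repetition [13], applied to the regular formulas of [8], give the following. *For every $\rho>0$ there are constant-size $\Gamma$, $\Sigma$ and a constant $D$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a $\rho$ fraction.*

**Definition 3 (the reduction)** *Fix integers $q\ge5$ and $M\ge1$. A* test *is a tuple $\tau=(u,v_1,\ldots,v_q)$, where $u\in U$ and the $v_i$ are neighbors of $u$, not necessarily distinct. The SGMC instance is built as follows.*

1. *The bins are the pairs $(v,\ell)\in V\times\Gamma$. Each has overhead 1, and $L_0=|V|$.*
2. *Every test has its own copy of $H$. Each left vertex of the copy contributes $M$ elements, and each right vertex contributes a budget of size $M$.*
3. *Consider an edge of color $(s,i)$ in the copy of $\tau$, and a label $\ell$ with $\pi_{v_iu}(\ell)=s$. Each element of the edge's left end may be placed in bin $(v_i,\ell)$, with weight 1, at the expense of the budget of its right end.*
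4. *All other weights are infinite, and all profits are 1.*

There are $|U|D^q$ tests and $H$ has constant size, so the construction takes polynomial time. The resulting instance is unit and $\frac1M$-small.

Given a set of open bins, let $\Lambda(v)$ be the list of labels $\ell$ for which $(v,\ell)$ is open. The colors that can be used in test $\tau$ are
$$T_\tau=\{(s,i):1\le i\le q,\ s\in\pi_{v_iu}(\Lambda(v_i))\}.$$
In a uniformly random test, each $v_i$ is uniform in $V$, and the $v_i$ are independent given $u$. Lemma 4 shows that $T_\tau$ is usually scattered when no good labeling exists.

**Lemma 4** *Suppose that no labeling satisfies more than a $\rho$ fraction of the edges, and that at most $\lambda|V|$ bins are open. Then, for every $h\ge1$, the fraction of tests for which $T_\tau$ is not scattered is at most $q\lambda/h+q^2h^2\rho$.*

**Proof:** Call $v$ *short* if $|\Lambda(v)|\le h$. The average list size is at most $\lambda$. By Markov's inequality, a random test contains a vertex that is not short with probability at most $q\lambda/h$.

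Choose a uniform $u\in U$ and two independent uniform neighbors $v,v'$. Let $p$ be the probability that both are short and that $\pi_{vu}(\Lambda(v))$ intersects $\pi_{v'u}(\Lambda(v'))$.

We bound $p$ by constructing a random labeling. Every $v\in V$ draws a uniform label from its list. Independently, every $u\in U$ draws a uniform neighbor $v'$ and a fresh uniform $\ell'\in\Lambda(v')$, and takes the label $\pi_{v'u}(\ell')$. An arbitrary label is used when a list is empty. The expected fraction of satisfied edges is at least $p/h^2$, so $p\le h^2\rho$.

If all the $v_i$ are short and $T_\tau$ is not scattered, then the event defining $p$ occurs for some pair of distinct positions in $\tau$. There are fewer than $q^2$ such pairs. ■

**Theorem 1** *Fix $\lambda\ge1$ and $\epsilon,\delta>0$. Consider SGMC instances that are both unit and $\delta$-small, and in which all profits and overheads are 1. It is NP-hard to distinguish between the following cases:*

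*(a) some feasible selection contains all the elements;*

*(b) no $\lambda$-feasible selection contains more than a $\gamma(\lambda)+\epsilon$ fraction of the elements.*

**Proof:** By Lemma 3, we can choose $q\geq5$ with $\varphi_q(\lambda q)\le\gamma(\lambda)+\epsilon/3$. Then set $h=\lceil3q\lambda/\epsilon\rceil$, $\rho=\epsilon/(3q^2h^2)$ and $M=\lceil1/\delta\rceil$. Apply Definition 3 to a Label Cover instance with parameter $\rho$.

Suppose that a labeling satisfies all edges. For every $v$, open the bin of its label. In each test, $T_\tau=\{(s,1),\ldots,(s,q)\}$, where $s$ is the label of $u$. By Lemma 2(a), these colors form a perfect matching. Charging the $M$ elements of each left vertex to the matched budget gives case (a).

Now suppose that no labeling satisfies more than a $\rho$ fraction of the edges, and consider a $\lambda$-feasible selection. Every selected element of test $\tau$ uses an edge with a color in $T_\tau$. The edges at any one vertex, left or right, carry at most $M$ elements in total. If $T_\tau$ is scattered, Lemma 2(b) therefore bounds the selected fraction of the test's $M|\Omega|$ elements by $\varphi_q(|T_\tau|)$.

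By Lemma 4, the other tests form a fraction of at most $2\epsilon/3$. Moreover, $\mathrm E|T_\tau|\le\sum_i\mathrm E|\Lambda(v_i)|\le\lambda q$. By Lemma 3 and Jensen's inequality, the overall selected fraction is at most
$$\mathrm E[\varphi_q(|T_\tau|)]+\frac{2\epsilon}3\le\varphi_q(\lambda q)+\frac{2\epsilon}3\le\gamma(\lambda)+\epsilon .$$
This is case (b). ■

With $\lambda=1$, the theorem excludes every constant ratio below $1/\gamma$ unless P = NP. It also applies to randomized algorithms. One with expected profit at least $(\gamma(\lambda)+2\epsilon)\mathrm{OPT}$ exceeds the bound in (b) with probability at least $\epsilon$ in case (a), and never in case (b). Its existence would imply RP = NP. Taking $M=1$ gives the same lower bound for the colored matching problem of Section 1.

## 3 An LP-Based Approximation for SGMC

The best profit obtainable from a set of bins is not a submodular function of that set. For example, take a path of three edges with a different color on each. Either end edge adds nothing to the middle edge, but the two together enlarge the matching. We therefore choose the bins by rounding a linear program.

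Let $w_{bej}=W_j(b,e)/L_j$. Throughout this section, sums range over allowed triples.

**Definition 4 (fractional assignment)** *A fractional assignment is a vector $x\ge0$ that satisfies*
$$\sum_{b,j}x_{bej}\le1\quad\text{for all }e,\qquad\qquad\sum_{b,e}w_{bej}x_{bej}\le1\quad\text{for all }j.\tag{3}$$
*Its profit is $P(x)=\sum P_j(b,e)x_{bej}$.*

Let $\kappa=1$ for unit instances, $\kappa=1-\delta$ for $\delta$-small instances with $\delta<1$, and $\kappa=\frac12$ for general instances. Lemma 5 is the rounding of Shmoys and Tardos [14], together with an observation of Chekuri and Khanna [5]. We include the proof because here an element can reach the same budget through several bins.

**Lemma 5** *Given a fractional assignment $x$, one can find in polynomial time a selection of profit at least $\kappa P(x)$ that uses only triples from the support of $x$.*

**Proof:** For each budget $j$, sort its triples by non-increasing weight. Pour their masses $x_{bej}$, in this order, into slots of capacity 1, splitting a triple when a slot fills up. This defines a fractional matching between elements and slots in a bipartite multigraph. A maximum-profit integral matching in that multigraph has profit at least $P(x)$.

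A triple matched to slot $r+1$ weighs no more than any triple in slot $r$, and slot $r$ is full. Hence the triples matched to the slots of $j$, other than the first slot, weigh at most $\sum_{b,e}W_j(b,e)x_{bej}$ in total.

In a unit instance, budget $j$ has at most $L_j$ slots, so the whole matching fits. In a $\delta$-small instance, apply the construction to $(1-\delta)x$, which leaves room for the first slot. In general, the triples in first slots form one selection and the remaining triples form another, and we take the better one. ■

As in [10, 6], partial enumeration takes care of expensive bins. Fix a rational $\epsilon\in(0,\frac1{10}]$, and set
$$\eta=\epsilon^3/4,\qquad K=\lceil1/(\eta\epsilon)\rceil,\qquad\mu=(1-\epsilon)\lambda .$$

**Algorithm 1**

1. For every set $G$ of at most $K$ bins with total overhead $W(G)\le L_0$, do:

   (a) Set $L'=L_0-W(G)$. For this iteration, discard every bin $b\notin G$ with $W(b)>\eta L'$.

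   (b) Over the remaining bins, maximize $P(x)$ subject to $x\ge0$, $0\le y_b\le1$, constraints (3), and
   $$\sum_jx_{bej}\le y_b\ \ \text{for all }b,e,\qquad\sum_ew_{bej}x_{bej}\le y_b\ \ \text{for all }b,j,\qquad\sum_{b\notin G}W(b)y_b\le L'.\tag{4}$$

   (c) Open the bins of $G$. Open every other remaining bin independently with probability $\min(1,\mu y_b)$. Let $Z$ be the overhead of the open bins outside $G$.

   (d) If $Z>\lambda L'$, record the empty selection. Otherwise, compute a most profitable fractional assignment on the open bins, round it by Lemma 5, and record the result.

2. Return the most profitable recorded selection.

The output is always $\lambda$-feasible, since $W(G)+\lambda L'\le\lambda L_0$. There are $O(|\mathcal B|^K)$ iterations, each solving at most two linear programs and one matching problem. The running time is thus polynomial for fixed $\epsilon$.

The next two lemmas show that little is lost by discarding bins in step 1(a) or by rejecting the sample in step 1(d).

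**Lemma 6** *In some iteration, the solution of step 1(b) satisfies $P(x)\ge(1-\epsilon)\mathrm{OPT}$.*

**Proof:** Credit each bin of an optimal selection with the profit of its triples. Let $G$ consist of the $K$ bins with the largest credit, or of all its bins if there are fewer. Its other bins have credit at most $\mathrm{OPT}/K$ each and total overhead at most $L'$. At most $1/\eta$ of them are discarded, for a loss of at most $\mathrm{OPT}/(\eta K)\le\epsilon\,\mathrm{OPT}$. What remains is an integral solution of (3) and (4). ■

**Lemma 7** *In every iteration, $\Pr[Z>(\lambda-\eta)L']\le\epsilon/\lambda$.*

**Proof:** If $L'=0$, then $Z=0$. Otherwise, $\mathrm E[Z]\le\mu L'$ and $\mathrm{Var}[Z]\le\eta L'\cdot\mathrm E[Z]\le\eta\lambda(L')^2$. Also, $\lambda-\eta-\mu\ge\epsilon\lambda/2$. Chebyshev's inequality bounds the probability by $4\eta/(\epsilon^2\lambda)=\epsilon/\lambda$. ■

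It remains to exhibit a good fractional assignment on the open bins. Following [4], we divide each triple's mass by the larger of the congestions at its two ends. Congestion is measured by random marks, which are needed only for the analysis. Bins with $y_b=0$ carry no mass and are ignored.

**Definition 5 (copies and marks)** *Let $n=(n_b)$ be a vector of non-negative integers, and create $n_b$ copies of each bin $b$. Every copy of $b$ marks element $e$ with probability $\sum_jx_{bej}/y_b$, and marks budget $j$ with probability $\sum_ew_{bej}x_{bej}/y_b$. All marks are independent. Let $N_e$ and $N_j$ count the marks on $e$ and on $j$. Define*
$$R_{ej}(n)=\mathrm E\left[\frac1{1+\max(N_e,N_j)}\right],\qquad z_{bej}(n)=\frac{x_{bej}}{y_b}\cdot n_b\cdot R_{ej}(n-\mathbf 1_b),$$
*where $\mathbf 1_b$ is the unit vector of $b$, and $z_{bej}(n)=0$ if $n_b=0$.*

The marking probabilities are at most 1 by (4).

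**Lemma 8** *For every $n$, the vector $z(n)$ is a fractional assignment.*

**Proof:** Fix a budget $j$. For a copy $c$, let $I_c$ indicate that $c$ marks $j$, and let $N_j^c=N_j-I_c$. These two variables are independent. If $c$ is a copy of $b$, then $R_{ej}(n-\mathbf 1_b)\le\mathrm E[1/(1+N_j^c)]$ for every $e$. Therefore
$$\sum_{b,e}w_{bej}z_{bej}(n)\le\sum_c\mathrm E[I_c]\cdot\mathrm E\left[\frac1{1+N_j^c}\right]=\mathrm E\left[\sum_c\frac{I_c}{1+N_j^c}\right]=\Pr[N_j\ge1]\le1 .$$
The same calculation with the marks on an element $e$ gives $\sum_{b,j}z_{bej}(n)\le1$. ■

From now on, the $n_b$ are independent Poisson variables with means $\mu y_b$. One bin can congest both ends of a triple. Lemma 9 shows that this correlation can only help.

**Lemma 9** *For every $e$ and $j$, $\mathrm E[R_{ej}(n)]\ge\gamma(\lambda)/\lambda$.*

**Proof:** Let $C$, $C'$ and $C''$ count the copies that mark both $e$ and $j$, only $e$, and only $j$, respectively. By Poisson splitting, they are independent Poisson variables. Thus $N_e=C+C'$ and $N_j=C+C''$ are Poisson, and by (3) their means are at most $\mu\le\lambda$.

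Fix an integer $r\ge0$. Given $C$, the events $N_e\le r$ and $N_j\le r$ are independent, and both conditional probabilities are non-increasing in $C$. Two non-increasing functions of one random variable have non-negative covariance. Hence
$$\Pr[\max(N_e,N_j)\le r]\ge\Pr[N_e\le r]\cdot\Pr[N_j\le r]\ge\Pr[\max(X,Y)\le r].$$
So $\max(N_e,N_j)$ is stochastically dominated by $\max(X,Y)$. Since $1/(1+r)$ decreases in $r$, Lemma 1 gives the claim. ■

**Theorem 2** *For fixed $\lambda\ge1$ and $\epsilon\in(0,\frac1{10}]$, Algorithm 1 runs in polynomial time and returns a $\lambda$-feasible selection of expected profit at least $\kappa(\gamma(\lambda)-3\epsilon)\mathrm{OPT}$. Here $\kappa=1$ for unit instances, $\kappa=1-\delta$ for $\delta$-small instances, and $\kappa=\frac12$ in general.*

**Proof:** Consider the iteration given by Lemma 6. We have $\Pr[n_b\ge1]\le\min(1,\mu y_b)$. We can therefore realize step 1(c) by opening $b$ exactly when $n_b\ge1$ or an additional independent coin of suitable bias shows heads. For $b\in G$, the coin always shows heads. By Lemma 8, $z(n)$ is then a fractional assignment on the open bins.

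Let $J(n)$ indicate that $Z\le\lambda L'$, with its dependence on the coins left implicit. An extra copy of a bin raises $Z$ by at most $\eta L'$. Lemma 7 thus gives $\Pr[J(n+\mathbf 1_b)=0]\le\epsilon/\lambda$. Applying (1) to $n_b$, and then using $R_{ej}\le1$ and Lemma 9, we get
$$\begin{aligned}
\mathrm E[z_{bej}(n)J(n)]&=\mu\,x_{bej}\cdot\mathrm E[R_{ej}(n)J(n+\mathbf 1_b)]\\
&\ge\mu\,x_{bej}\cdot\frac{\gamma(\lambda)-\epsilon}\lambda\\
&=(1-\epsilon)(\gamma(\lambda)-\epsilon)\,x_{bej}.
\end{aligned}$$
By Lemma 5, the recorded selection has profit at least $\kappa P(z(n))J(n)$. Summing over the triples and using Lemma 6, its expected profit is at least
$$\kappa(1-\epsilon)^2(\gamma(\lambda)-\epsilon)\mathrm{OPT}\ge\kappa(\gamma(\lambda)-3\epsilon)\mathrm{OPT}.\qquad■$$

Setting $\lambda=1$ and rescaling $\epsilon$ gives the ratios in Figure 1.

## 4 Conclusions and Extensions

Unless RP = NP, the approximation threshold of SGMC for randomized polynomial-time algorithms is exactly $1/\gamma\simeq2.0999$ on unit instances, and it tends to this value on $\delta$-small instances as $\delta$ decreases to 0. The $\frac e{e-1}+\epsilon$ guarantee for GMC therefore does not extend to shared bins, even when all profits, overheads and finite weights are equal.

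The difference grows when the algorithm may spend more on bins. For MC, the greedy algorithm with $\lambda$ times as many sets loses at most a fraction $e^{-\lambda}$ of the optimum. For unit SGMC, Theorems 1 and 2 identify the best achievable loss as $1-\gamma(\lambda)$. Laplace's method applied to (2) gives
$$1-\gamma(\lambda)=\frac{1+o(1)}{\sqrt{\pi\lambda}}\qquad(\lambda\to\infty).$$
Reducing the loss to a small constant $\xi$ thus requires $(1+o(1))/(\pi\xi^2)$ times the overhead, and this much suffices. For MC, a factor of $\ln(1/\xi)$ is enough. To guarantee 90% of the optimum, for example, the factor is about 32 rather than 2.3.

For elements of arbitrary weight we have only placed the threshold between $1/\gamma$ and $2/\gamma$. Large elements may be a further source of hardness: Goemans and Pan [9] show that contention resolution for a single integral knapsack can already lose a factor of 2. Our reduction also relies on each bin serving many budgets, so it makes no claim about the extension in [6], where the bins are private.
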